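\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\title{\Large Sampling by Edge Connectivity Needs Only One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sample each edge of a weighted $n$-vertex graph independently, with probability $K$ times its weight divided by the edge connectivity of its ends (capped at one), and reweight it.
We show that $K=O(\epsilon^{-2}\log n)$ suffices to preserve all cuts within $1\pm\epsilon$ with high probability.
This is optimal up to a constant factor, and improves the bound $O(\epsilon^{-2}\log^2 n)$ of Fung, Hariharan, Harvey and Panigrahi.
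The same holds for the directed cuts of an Eulerian digraph.
In place of cut counting, the proof uses an entropy inequality that handles all levels of connectivity together.
\end{abstract}

\section{Introduction}

Let $G=(V,A)$ be a loopless digraph on $n\ge 2$ vertices, possibly with parallel arcs, and let $x_a>0$ be the weight of arc $a$.
An undirected graph is treated by orienting its edges arbitrarily.
For $S\subseteq V$, the arcs leaving and entering $S$ form the sets $\delta^+(S)$ and $\delta^-(S)$, and $\delta(S)$ is the set of unordered pairs of vertices with exactly one member in $S$.
We write $x(F)=\sum_{a\in F}x_a$, and similarly for other vectors.
For a pair $e\in\binom V2$, let $y_e$ be the total weight of the arcs joining its two vertices, in either direction. Thus
\[
y(\delta(S)) ~=~ x(\delta^+(S))+x(\delta^-(S)).
\]
The \emph{edge connectivity} $\lambda(u,v)$ is the minimum of $y(\delta(S))$ over the sets $S$ that separate $u$ from $v$.
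For an arc $a=(u,v)$ we put $\lambda_a=\lambda(u,v)$.
The digraph is \emph{$\beta$-balanced}, where $\beta\ge1$, if $x(\delta^-(S))\le\beta\, x(\delta^+(S))$ for all $S$.
It is Eulerian exactly when it is $1$-balanced.

\emph{Sampling by edge connectivity with factor $K$} is the following procedure.
Fix any probabilities
\[
p_a ~\ge~ \min\set{1,\; Kx_a/\lambda_a}.
\]
Independently for each arc, set $z_a=x_a/p_a$ with probability $p_a$, and $z_a=0$ otherwise.
The question is how large $K$ must be for $z$ to have nearly the same cuts as $x$.

Karger \cite{Karger} showed that $K=O(\epsilon^{-2}\log n)$ is enough if every $\lambda_a$ is replaced by the global minimum cut.
Goemans, Harvey, Jain and Singh \cite{GHJS} applied this to a Held-Karp solution of the asymmetric traveling salesman problem.
Their sample is nearly balanced, so it can be patched up into an Eulerian graph.
That argument needs every cut to be large.
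Bencz\'ur and Karger \cite{BK} handled arbitrary graphs by using the strength of each edge, and Spielman and Srivastava \cite{SS} by using its effective conductance, both with the same order of $K$.
These two parameters are lower bounds on $\lambda_a$.
Bencz\'ur and Karger asked whether $\lambda_a$ itself can be used.
Fung and Harvey \cite{FH} and Hariharan and Panigrahi \cite{HP} showed that it can, with $K=O(\epsilon^{-2}\log^2 n)$; see also their joint paper \cite{FHHP}.
To our knowledge this has remained the best bound.
Versions of these results for balanced digraphs appear in \cite{IT,CCPS}.

This paper removes the second logarithm.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1)$ and $\gamma\ge1$.
Let $z$ be obtained by sampling by edge connectivity with factor $K$.
\begin{enumerate}
\item[(a)] If $K\ge C\gamma\,\epsilon^{-2}\ln n$, then with probability at least $1-n^{-\gamma}$,
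\[
\big|\,z(\delta^+(S))+z(\delta^-(S))-y(\delta(S))\,\big| ~\le~ \epsilon\, y(\delta(S))\qquad\forall\, S\subseteq V .
\]
\item[(b)] If $G$ is $\beta$-balanced and $K\ge C\gamma\beta\,\epsilon^{-2}\ln n$, then with probability at least $1-n^{-\gamma}$,
\[
\big|\,z(\delta^+(S))-x(\delta^+(S))\,\big| ~\le~ \epsilon\, x(\delta^+(S))\qquad\forall\, S\subseteq V .
\]
\end{enumerate}
\end{theorem}

There is no restriction on the weights or on the minimum cut.
Since any lower bounds on the $\lambda_a$ may be used, part (a) contains the cut guarantees of sampling by strength and by conductance.
Part (b) gives the nearly-balanced graph of \cite{GHJS} for an arbitrary circulation.
The theorem is about independent sampling; smaller sparsifiers can be built by other means \cite{BSS}.

Matrix concentration removed a similar extra logarithm for unions of random spanning trees \cite{KKS}, but here the sample need not be a spectral approximation.
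For instance, join two vertices by one edge and by $m\gg K$ disjoint paths of length $m$, with unit weights.
The single edge has connectivity $m+1$, while its strength and conductance are $2$.
It will probably be deleted, and this halves the conductance between its ends.

The analysis in \cite{FHHP} goes through the sets $A_k=\set{a\in A:\lambda_a\ge k}$.
It shows that the cuts of value at most $c$ have only $n^{O(c/k)}$ different intersections with $A_k$, and takes a separate union bound for each dyadic $k$.
In terms of the Shannon entropy $H$, the count says that $k\cdot H(\delta^+(S)\cap A_k)=O(c\log n)$ for a random such cut.
This can be tight at any one of logarithmically many levels $k$.
Our main step is to prove that it cannot be tight at many levels at once.

\begin{theorem}\label{thm:entropy}
There is an absolute constant $C_0$ such that the following holds.
Let $c>0$ and $k_i=2^{-i}c$.
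Let $S$ be a random subset of $V$, with any distribution, such that $y(\delta(S))\le c$ always. Then
\[
\sum_{i\ge0} k_i\cdot H\big(\delta^+(S)\cap A_{k_i}\big) ~\le~ C_0\, c\ln n .
\]
\end{theorem}

Logarithms in entropies are natural, and $I(\,\cdot\,;\cdot\,)$ denotes mutual information.
We use standard facts about both from \cite{CT}.

\section{The Algorithm}

The analysis has three steps.
First we connect the pairs of high connectivity by a short forest, in an arbitrary metric.
Next we choose a metric that measures information, and deduce Theorem~\ref{thm:entropy}.
Then we apply that theorem to a cut on which the sample fails, and deduce Theorem~\ref{thm:main}.
At the end of the section we patch up the sample of an Eulerian digraph.

We will use a Gomory-Hu tree \cite{GH} of the weights $y$.
This is a tree on $V$ in which deleting any edge $\set{u,v}$ leaves the two sides of a minimum $u$-$v$ cut.
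If each tree edge is given the value of its cut, then $\lambda(u,v)$ is the least value on the tree path from $u$ to $v$.
Hence $\lambda(u,v)\ge k$, with $\lambda(v,v)=\infty$, is an equivalence relation for each $k>0$.
We call its classes the \emph{$k$-classes}.

The tree also gives the known bound on the size of the sample.
Assign each arc to a lightest edge on its tree path.
The arcs assigned to one tree edge all cross its cut, and their connectivity equals the value of that cut.
So $\sum_a x_a/\lambda_a\le n-1$, and the smallest allowed probabilities retain at most $K(n-1)$ arcs in expectation.

\subsection{Connecting the highly connected pairs}

We need the integrality gap of the Steiner forest relaxation \cite{AKR,GW}, in the following form.
Let $U$ be a finite set with some prescribed pairs, let $d,g\in\bR_+^{\binom U2}$, and let $\kappa>0$.
If $g(\delta(R))\ge\kappa$ for every $R\subseteq U$ that separates a prescribed pair, then some forest $F$ on $U$ connects every prescribed pair and has
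\begin{equation}\label{eq:steiner}
d(F) ~\le~ \frac2\kappa\sum_e g_ed_e .
\end{equation}

Applied to $y$, this connects each $k$-class cheaply, but the forest may join classes that have very little connectivity between them.
The next claim avoids this.
Contracting sets with small boundary, as its proof does, is also the approach of Lau's work on packing Steiner forests \cite{Lau}.

\begin{claim}\label{clm:forest}
Let $d$ be a pseudometric on $V$ and let $k>0$.
There is a set of pairs $\Pi\subseteq\binom V2$ such that
\begin{enumerate}
\item[(i)] $\lambda(u,v)\ge k/8$ for every $\set{u,v}\in\Pi$;
\item[(ii)] any two vertices with $\lambda(u,v)\ge k$ are joined by a path in $(V,\Pi)$;
\item[(iii)] $d(\Pi)\le \frac{22}{k}\sum_e y_ed_e$.
\end{enumerate}
\end{claim}

\begin{proof}
Root the Gomory-Hu tree.
Each $(k/8)$-class $\Gamma$ is a subtree.
Let $t_\Gamma$ be its vertex nearest to the root, and let $X_\Gamma$ be the set of descendants of $t_\Gamma$, including $t_\Gamma$ itself.
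Call $\Gamma'$ a child of $\Gamma$ if the parent of $t_{\Gamma'}$ lies in $\Gamma$.
Then $X_\Gamma$ is the disjoint union of $\Gamma$ and the sets $X_{\Gamma'}$ of its children.
Define a map $\pi_\Gamma$ on $X_\Gamma$ that fixes $\Gamma$ and sends each such $X_{\Gamma'}$ to $t_{\Gamma'}$. Put
\[
\In(\Gamma)=\sum_{\set{u,v}\subseteq X_\Gamma} y_{\set{u,v}}\,d\big(\pi_\Gamma(u),\pi_\Gamma(v)\big),
\qquad
\Out(\Gamma)=\sum_{u\in X_\Gamma,\; v\notin X_\Gamma} y_{\set{u,v}}\,d\big(\pi_\Gamma(u),t_\Gamma\big).
\]
We first show that
\begin{equation}\label{eq:inout}
\sum_\Gamma\big(\In(\Gamma)-\Out(\Gamma)\big) ~\le~ \sum_e y_ed_e .
\end{equation}
A pair $\set{u,v}$ contributes to $\In(\Gamma)$ only for the lowest class $\Gamma$ with $u,v\in X_\Gamma$.
The classes $\Gamma_j$ with $u\in X_{\Gamma_j}$ and $v\notin X_{\Gamma_j}$ form a chain below $\Gamma$, possibly empty.
Taken from the bottom up, the steps from $\pi_{\Gamma_j}(u)$ to $t_{\Gamma_j}$ form a walk from $u$ to $\pi_\Gamma(u)$.
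Their lengths are the coefficients of $y_{\set{u,v}}$ in the sums $\Out(\Gamma_j)$.
The same holds with $u$ and $v$ exchanged, so the triangle inequality gives \eqref{eq:inout}.

It now suffices to find, for each $\Gamma$, a set of pairs inside $\Gamma$ that connects each $k$-class contained in $\Gamma$ and has length at most $\frac{22}k(\In(\Gamma)-\Out(\Gamma))$.

Fix $\Gamma$, drop the subscripts, and let $U=\pi(X)$.
For distinct $u,v\in U$, let $g_{\set{u,v}}$ be the total $y$-weight between $\pi^{-1}(u)$ and $\pi^{-1}(v)$.
Let $h_u$ be the total $y$-weight between $\pi^{-1}(u)$ and $V\setminus X$.
For $R\subseteq U$ we have
\[
y\big(\delta(\pi^{-1}(R))\big) ~=~ g(\delta(R))+h(R),
\]
where $\delta(R)$ is taken within $U$.
If $\Gamma$ contains the root then $h=0$.
Otherwise $X$ is a minimum cut between $t$ and its parent, and its value $h(U)$ is less than $k/8$.
In both cases,
\begin{align}
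h(U\setminus R) &~\le~ g(\delta(R)) &&\text{if $t\in R$,}\label{eq:mincut}\\
g(\delta(R)) &~\ge~ 7k/8 &&\text{if $R$ separates two vertices of $\Gamma$ with $\lambda(u,v)\ge k$.}\label{eq:class}
\end{align}

Consider the balls $B_r=\set{u\in U: d(u,t)\le r}$ for $r\ge0$.
Call $r$ and $B_r$ \emph{narrow} if $g(\delta(B_r))<k/4$, and \emph{wide} otherwise.
For $e\in\binom U2$, let $\nu_e$ and $\omega_e$ be the measures of the narrow and of the wide radii $r$ with $e\in\delta(B_r)$.
The triangle inequality gives $\nu_e+\omega_e\le d_e$.
For a narrow radius we bound $h(U\setminus B_r)$ by \eqref{eq:mincut}.
For a wide radius we have $h(U\setminus B_r)<k/8\le g(\delta(B_r))/2$. Hence
\[
\Out(\Gamma) ~=~ \int_0^\infty h(U\setminus B_r)\,dr ~\le~ \sum_e g_e(\nu_e+\omega_e/2).
\]
Since $\In(\Gamma)=\sum_e g_ed_e$ and $\omega_e\le d_e-\nu_e$, it follows that
\begin{equation}\label{eq:surplus}
\In(\Gamma)-\Out(\Gamma) ~\ge~ \frac12\sum_e g_e(d_e-\nu_e).
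\end{equation}

The distinct narrow balls form a chain $N_1\subset\cdots\subset N_q=U$.
Put $N_0=\emptyset$, and call the sets $N_j\setminus N_{j-1}$ \emph{bands}.
Let $g'$ agree with $g$ on the pairs that lie within one band, and be zero on the other pairs.
Pairs within a band have $\nu_e=0$, so \eqref{eq:surplus} gives
\[
\sum_e g'_ed_e ~\le~ 2\big(\In(\Gamma)-\Out(\Gamma)\big).
\]

Let $u,v\in\Gamma$ be distinct, with $\lambda(u,v)\ge k$.
By \eqref{eq:class} no narrow ball separates them, so they lie in one band $W=N_j\setminus N_{j-1}$.
If $R\subseteq U$ separates them then so does $R\cap W$, and hence $g(\delta(R\cap W))\ge7k/8$.
The pairs leaving $W$ have weight at most $g(\delta(N_j))+g(\delta(N_{j-1}))<k/2$.
All other pairs of $\delta(R\cap W)$ lie within $W$ and belong to $\delta(R)$.
Therefore $g'(\delta(R))\ge3k/8$.

By \eqref{eq:steiner}, some forest on $U$ connects all such pairs $u,v$ and has length at most $\frac{32}{3k}(\In(\Gamma)-\Out(\Gamma))$.
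Double each of its trees, and shortcut an Euler tour to a path through the vertices of $\Gamma$ in that tree.
This at most doubles the length, and $64/3<22$.
\end{proof}

\subsection{The entropy of a random cut}

If the ends of a path are separated, then some edge of the path is cut.
When separation is unlikely, learning of it must therefore tell us something about the individual edges, unless the path is often cut anyway.
The next claim makes this precise.

\begin{claim}\label{clm:path}
Let $s,s_1,\ldots,s_m$ be $\set{0,1}$-valued random variables with $s\le s_1+\cdots+s_m$. Then
\[
H(s) ~\le~ \sum_{j=1}^m\big(I(s_j;s)+2\Pr[s_j=1]\big).
\]
\end{claim}

\begin{proof}
Let $q=\Pr[s=1]$, which we may assume is positive.
Let $q_j=\Pr[s_j=1]$ and $r_j=\Pr[s_j=1\mid s=1]$.
The hypothesis gives $\sum_j q_j\ge q$ and $\sum_j r_j\ge1$.
Write $D(r_j\|q_j)$ for the relative entropy between Bernoulli distributions.
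Its variational formula gives $D(r_j\|q_j)\ge\theta r_j-\ln(1-q_j+q_j\exp(\theta))$ for all real $\theta$.
Taking $\theta=\ln(1/q)$, we get
\[
I(s_j;s) ~\ge~ q\,D(r_j\|q_j) ~\ge~ q\,r_j\ln(1/q)-q_j .
\]
Summing over $j$ shows that $q\ln(1/q)\le\sum_j(I(s_j;s)+q_j)$.
The claim follows because $H(s)\le q\ln(1/q)+q$.
\end{proof}

Now let $S$ and $c$ be as in Theorem~\ref{thm:entropy}, and put $k_i=2^{-i}c$ for all $i\ge-1$.
For $e\in\binom V2$, let $s_e$ be the indicator of $e\in\delta(S)$ and let $q_e=\Pr[s_e=1]$, so that $\sum_e y_eq_e\le c$. Define
\[
\xi_i ~=~ \big(\,s_{\set{u,v}} \;:\; \lambda(u,v)\ge k_i\,\big).
\]
Each $\xi_i$ is a function of $\xi_{i+1}$.
Also $\xi_{-1}$ is constant, since $S$ never separates a pair of connectivity $2c$ or more.

We reveal $\xi_0,\xi_1,\ldots$ in turn, and charge each step to the decrease of $\sum_e y_eH(s_e\mid\xi_i)$.
Conditional entropy is used as a potential in a similar way in correlation rounding \cite{RT}.

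\begin{claim}\label{clm:step}
For every $i\ge0$,
\[
k_i\,H(\xi_i\mid\xi_{i-1}) ~\le~ 22\sum_e y_e\big(H(s_e\mid\xi_{i-1})-H(s_e\mid\xi_{i+3})\big)+44c .
\]
\end{claim}

\begin{proof}
Give each pair $e\in\binom V2$ the nonnegative length
\[
\ell_e ~=~ I(s_e;\xi_{i+3}\mid\xi_{i-1})+2q_e ~=~ H(s_e\mid\xi_{i-1})-H(s_e\mid\xi_{i+3})+2q_e,
\]
and let $d$ be the shortest-path pseudometric of these lengths.
Let $\Pi$ be given by Claim~\ref{clm:forest} for $d$ and $k=k_i$.

Consider $f=\set{u,v}\in\Pi$ and a shortest $u$-$v$ path $P$.
Then $s_f\le\sum_{e\in P}s_e$.
Apply Claim~\ref{clm:path} conditionally on each value of $\xi_{i-1}$, and average. This gives
\[
H(s_f\mid\xi_{i-1}) ~\le~ \sum_{e\in P}\big(I(s_e;s_f\mid\xi_{i-1})+2q_e\big) ~\le~ \sum_{e\in P}\ell_e ~=~ d_f .
\]
The second inequality holds because $\lambda(u,v)\ge k_i/8=k_{i+3}$, so that $s_f$ is a function of $\xi_{i+3}$.

By part (ii) of Claim~\ref{clm:forest}, each coordinate of $\xi_i$ is a sum modulo $2$ of variables $s_f$ with $f\in\Pi$. Hence
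\[
H(\xi_i\mid\xi_{i-1}) ~\le~ \sum_{f\in\Pi}H(s_f\mid\xi_{i-1}) ~\le~ d(\Pi) ~\le~ \frac{22}{k_i}\sum_e y_e\ell_e,
\]
where we used $d_e\le\ell_e$.
Finally, $\sum_e y_eq_e\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The potential starts out small. Indeed, if $q_e>0$ then $y_e\le c$, and
\[
H(s_e) ~\le~ q_e+q_e\ln(1/q_e) ~\le~ q_e(1+2\ln n)+n^{-2},
\]
by the inequality $\ln t\le t$ at $t=1/(q_en^2)$.
There are fewer than $n^2$ pairs, so
\[
\sum_e y_eH(s_e) ~\le~ (2+2\ln n)\,c .
\]
Let $L=\lceil\log_2n\rceil$, and sum Claim~\ref{clm:step} over $0\le i\le L+3$.
For each $e$, the entropy differences telescope to at most $4H(s_e)$. Thus
\[
\sum_{i=0}^{L+3}k_i\,H(\xi_i\mid\xi_{i-1}) ~\le~ 88(2+2\ln n)\,c+44(L+4)\,c ~=~ O(c\ln n).
\]
The chain rule gives $H(\xi_i)=\sum_{j=0}^iH(\xi_j\mid\xi_{j-1})$, and we have $\sum_{i\ge j}k_i=2k_j$. So
\begin{equation}\label{eq:undirected}
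\sum_{i=0}^{L+3}k_i\,H(\xi_i) ~=~ O(c\ln n).
\end{equation}

It remains to account for the directions of the arcs, and for the levels beyond $L$.
Write $D_i=\delta^+(S)\cap A_{k_i}$.
Call a $k_{i+3}$-class \emph{active} if $S$ separates two of its vertices with $\lambda(u,v)\ge k_i$.
The variable $\xi_{i+3}$ determines which classes are active.
It also determines how $S$ splits each $k_{i+3}$-class, up to exchanging the two sides.
Every arc of $D_i$ lies within an active class, so one further bit per active class determines $D_i$.

To count the active classes, fix $S$ and apply Claim~\ref{clm:forest} with $k=k_i$ and the pseudometric $d_e=s_e$.
By (i) and (ii), each active class contains a pair of $\Pi$ that $S$ separates.
By (iii), there are at most $22c/k_i$ such pairs. Therefore
\[
k_i\,H(D_i) ~\le~ 8k_{i+3}\,H(\xi_{i+3})+22c .
\]
By \eqref{eq:undirected}, the sum of these bounds over $0\le i\le L$ is $O(c\ln n)$.
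For $i>L$ we use $H(D_i)\le H(S)\le n\ln2$.
These terms contribute at most $c$, because $\sum_{i>L}k_i\le c/n$.
\end{proof}

\subsection{Constructing a nearly balanced graph}

We use only the following facts about the sample.
The variables $z_a$ are independent, $\E z_a=x_a$, and each $z_a$ is either constant or takes values in $[0,\lambda_a/K]$.
For real $\theta$ and $F\subseteq A$, define
\[
\Phi_\theta(F) ~=~ \theta\,z(F)-(\exp(\theta)-1)\,x(F).
\]
If $F$ is a fixed set of arcs, all with $\lambda_a/K\le b$, then
\begin{equation}\label{eq:mgf}
\E\exp\big(\Phi_\theta(F)/b\big) ~\le~ 1 .
\end{equation}
By independence it is enough to check this for one arc.
For constant $z_a$ it follows from $\theta\le\exp(\theta)-1$.
Otherwise it follows from $\exp(\theta z_a/b)\le1+(\exp(\theta)-1)z_a/b$, which holds by convexity.

We need a version of \eqref{eq:mgf} for a set that is chosen after seeing the sample.
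It is a form of the selection-bias bound of Russo and Zou \cite{RZ}.
Applying such bounds at several scales is the idea of \cite{AAV}.

\begin{claim}\label{clm:select}
Let $\mathcal B$ be an event of positive probability.
On $\mathcal B$, let $\mathbf F$ be a set of arcs that may depend on $z$, all with $\lambda_a/K\le b$.
Let $H_{\mathcal B}$ denote entropy under the distribution conditioned on $\mathcal B$. Then
\[
\E\big[\Phi_\theta(\mathbf F)\mid\mathcal B\big] ~\le~ b\Big(H_{\mathcal B}(\mathbf F)+\ln\frac1{\Pr[\mathcal B]}\Big).
\]
\end{claim}

\begin{proof}
Let $\mu(F)=\Pr[\mathbf F=F\mid\mathcal B]$. By Jensen's inequality,
\begin{align*}
\frac1b\E\big[\Phi_\theta(\mathbf F)\mid\mathcal B\big]-H_{\mathcal B}(\mathbf F)
&~=~ \E\Big[\ln\big(\mu(\mathbf F)\exp(\Phi_\theta(\mathbf F)/b)\big)\;\Big|\;\mathcal B\Big]\\
&~\le~ \ln\E\Big[\sum_F\mu(F)\exp(\Phi_\theta(F)/b)\;\Big|\;\mathcal B\Big].
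\end{align*}
The sum is nonnegative, and by \eqref{eq:mgf} its unconditional expectation is at most $1$.
So its conditional expectation is at most $1/\Pr[\mathcal B]$.
\end{proof}

\begin{claim}\label{clm:tail}
Let $C_1=4C_0+32$.
For each real $\theta$ and each $\gamma\ge1$, with probability at least $1-n^{-\gamma}$,
\begin{equation}\label{eq:tail}
\Phi_\theta(\delta^+(S)) ~\le~ \frac{C_1\gamma\ln n}{K}\;y(\delta(S))\qquad\forall\,S\subseteq V .
\end{equation}
\end{claim}

\begin{proof}
Cuts of value zero contain no arcs, so they satisfy \eqref{eq:tail}.
For $c$ an integer power of two, let $\mathcal B_c$ be the event that \eqref{eq:tail} fails for some $S$ with $c/2<y(\delta(S))\le c$.
If $e$ is a heaviest pair in such a cut then $y_e\le c<n^2y_e/2$.
This leaves at most $2\log_2n$ choices of $c$ for each pair $e$, and at most $n^3$ in all.
It therefore suffices to show that $\Pr[\mathcal B_c]\le n^{-\gamma-3}$.

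Suppose that $\Pr[\mathcal B_c]>0$, and condition on $\mathcal B_c$.
Let $S$ be the first set that witnesses this event, in some fixed order of the subsets of $V$.
Every arc of $\delta^+(S)$ has $0<\lambda_a\le c$.
So, with $k_i=2^{-i}c$, this cut is partitioned by the sets
\[
\mathbf F_i ~=~ \set{a\in\delta^+(S) : k_i\le\lambda_a<2k_i},\qquad i\ge0 .
\]
Only finitely many of them can be nonempty, and $\mathbf F_i$ is a function of $\delta^+(S)\cap A_{k_i}$.
Apply Claim~\ref{clm:select} to $\mathbf F_i$ with $b=2k_i/K$, and sum over $i$.
Theorem~\ref{thm:entropy} holds for the conditional distribution of $S$, and $\sum_{i\ge0}k_i=2c$. Hence
\[
\frac{C_1\gamma\ln n}{K}\cdot\frac c2
~\le~ \E\big[\Phi_\theta(\delta^+(S))\mid\mathcal B_c\big]
~\le~ \frac2K\Big(C_0\,c\ln n+2c\ln\frac1{\Pr[\mathcal B_c]}\Big).
\]
Rearranging gives
$\ln(1/\Pr[\mathcal B_c])\ge(C_1\gamma/8-C_0/2)\ln n\ge4\gamma\ln n\ge(\gamma+3)\ln n$.
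\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Claim~\ref{clm:tail} with $2\gamma$ in place of $\gamma$, once for $\theta=\epsilon/2$ and once for $\theta=-\epsilon/2$.
Both conclusions hold with probability at least $1-2n^{-2\gamma}\ge1-n^{-\gamma}$.
Since $\exp(\theta)-1\le\theta+\theta^2$ for $|\theta|\le1$, they give, for all $S$,
\[
\big|\,z(\delta^+(S))-x(\delta^+(S))\,\big| ~\le~ \frac\epsilon2\,x(\delta^+(S))+\frac{4C_1\gamma\ln n}{\epsilon K}\;y(\delta(S)).
\]
Take $C=16C_1$.
In part (a) the last term is at most $\frac\epsilon4\,y(\delta(S))$, and we add the inequalities for $S$ and $V\setminus S$.
In part (b) it is at most $\frac{\epsilon}{4\beta}\,y(\delta(S))$, and $y(\delta(S))\le2\beta\,x(\delta^+(S))$.
\end{proof}

\subsection{Patching Up}

When $G$ is Eulerian, balance can be restored using only the sampled arcs.
The argument is the one in \cite{GHJS}.

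\begin{corollary}
Let $G$ be Eulerian, let $\epsilon\in(0,1)$ and $\gamma\ge1$, and sample by edge connectivity with $K\ge C\gamma\,\epsilon^{-2}\ln n$.
With probability at least $1-n^{-\gamma}$, all directed cuts of $z$ are within $1\pm\epsilon$ of those of $x$, and there is a real-valued circulation $w$ with
$z\le w\le\frac{1+\epsilon}{1-\epsilon}\,z$.
\end{corollary}

\begin{proof}
By Hoffman's circulation theorem \cite[Theorem 11.2]{Schrijver}, such a $w$ exists if and only if
$z(\delta^+(S))\le\frac{1+\epsilon}{1-\epsilon}\,z(\delta^-(S))$ for all $S$.
Since $x(\delta^+(S))=x(\delta^-(S))$, this follows from Theorem~\ref{thm:main}(b) with $\beta=1$.
\end{proof}

\section{Tight Example}

A standard example shows that the order of $K$ in Theorem~\ref{thm:main}(a) is optimal for every $\epsilon\le1/4$.
Take a star with $n-1$ leaves, and replace each edge by $N\ge2K$ parallel edges of unit weight.
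Every edge has connectivity $N$, so we may sample it with probability $K/N$.
The number $Y$ of edges retained at a leaf is binomial with mean $K$, and the cut at that leaf is preserved only if $Y\ge(1-\epsilon)K$.

If $K<12$ then $\Pr[Y=0]\ge\exp(-2K)\ge\exp(-24)$.
Otherwise we use the reverse Chernoff bound of Klein and Young \cite{KY}: if $K/N\le1/2$, $0<\eta\le1/2$ and $\eta^2K\ge3$, then $\Pr[Y\le(1-\eta)K]\ge\exp(-9\eta^2K)$.
We take $\eta=\max\{2\epsilon,\sqrt{3/K}\}$.
In both cases the cut at a leaf fails with probability at least $\exp(-\max\set{36\epsilon^2K,\,27})$.
If $K\le\epsilon^{-2}\ln n/72$ and $n$ is large, this is at least $n^{-1/2}$.
The leaves are independent, so the probability that all cuts are preserved is at most $(1-n^{-1/2})^{n-1}$, which tends to zero.

A second example shows that entropy cannot be replaced by counting in Theorem~\ref{thm:entropy}.
Let $c=2^L$.
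For each $0\le i\le L$, take $2^i$ directed paths, each with $c$ arcs of weight $k_i$.
All the paths are disjoint, so $n=\Theta(c^2)$.
Choosing a nonempty proper prefix of every path at level $i$ gives a cut of value $c$.
These cuts have $c^{2^i}$ different intersections with $A_{k_i}$.
If each entropy were replaced by the logarithm of the number of possible intersections, the sum in Theorem~\ref{thm:entropy} would be at least $(L+1)\,c\ln c=\Omega(c\log^2n)$.

\end{document}
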